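# How robust are the canonical characteristic values of a DAE?

Claude

*Autonomous unpublished manuscript*

## Sharp smoothness thresholds for linear time-varying problems

**Abstract.** We consider regular linear differential-algebraic equations with smooth coefficients on a compact interval and ask how their canonical characteristic values $r,\theta_0,\theta_1,\dots$ can change under small perturbations. Arrays that mix differentiation with integration recognize regularity with index $\mu$ from derivatives of order at most $\lfloor\mu/2\rfloor$, and this order is optimal. Our main result gives the closure hierarchy in every $\mathcal C^n$ norm. A regular pair is a $\mathcal C^n$-limit of regular pairs with prescribed characteristic values and positive degree of freedom if and only if $2n+2$ rank inequalities hold. All further inequalities known from matrix pencils can be violated by oscillating perturbations. Again for positive degree of freedom, we find the critical Hölder exponent for raising $\theta_k$ while the preceding values are kept. It is $(k+1)/2$ if $k$ is odd and $\theta_k$ stays below $\theta_{k-1}$, and $k/2$ otherwise.

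**Keywords:** Differential-Algebraic Equation, Higher Index, Canonical Characteristic Values, Derivative Array, Closure Hierarchy

**AMS Subject Classification:** 34A09, 34A30, 34D10, 15A22

## 1 Introduction

*Can a small error in the coefficients deprive a differential-algebraic equation (DAE) of some of its degrees of freedom?* For regular matrix pencils it cannot. For time-varying coefficients the answer depends on the norm in which the error is small.

We deal with linear DAEs
$$Ex'+Fx=q,\qquad E,F:\mathcal I\to\mathbb R^{m\times m}.$$
Estévez Schwarz, Lamour and März [6] showed that thirteen notions of regularity agree. All of them lead to the same index $\mu$ and the same canonical characteristic values
$$r=\operatorname{rank}E,\qquad \theta_0\ge\dots\ge\theta_{\mu-2}>\theta_{\mu-1}=\theta_\mu=\dots=0 .$$
Equivalently, one may use the ranks
$$r_i=r-\theta_0-\dots-\theta_{i-1},\qquad i\ge0,$$
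which decrease to the dynamical degree of freedom $d$. In [7] the same authors proved that each regular pair $\{E,F\}$ has a strong standard canonical form. Thus regular DAEs are classified by the same discrete data as regular pencils.

We determine how far this analogy extends to perturbations. For pencils the closure hierarchy is classical [11, 5]. If regular pencils with ranks $\hat r_i$ converge to a regular pencil with ranks $r_i$, then $\hat r_i\ge r_i$ for *all* $i$. We show that for time-varying pairs and the $\mathcal C^n$ norm exactly the first $2n+2$ of these inequalities survive. They are also sufficient, provided that the approximating pairs have degree of freedom $\hat d\ge1$. This proviso cannot be dropped. Table 1 lists the results.

| Question | Answer | Where |
|---|---|---|
| Derivatives needed at a point to recognize index $\mu$ | exactly up to order $\lfloor\mu/2\rfloor$ | Corollary 3.2, Example 6.1 |
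| Values with $\hat d\ge1$ that occur arbitrarily $\mathcal C^n$-close | exactly those with $\hat r_i\ge r_i$ for $i\le2n+1$ | Theorem 5.1 |
| Critical Hölder exponent for raising $\theta_k$, with the earlier values kept and $\hat d\ge1$ | $k/2$ or $(k+1)/2$, by an explicit rule | Theorem 5.3 |

*Table 1: Results for smooth regular pairs on a compact interval.*

The rank tests in [6] use Campbell's derivative array [3] or its once integrated variant [4]. These contain derivatives of the coefficients up to order $\mu$ and $\mu-1$, respectively. Reading off a structure at infinity from block matrices goes back to [12]. Series in the inverse derivative were applied to time-varying systems in [2], and Oki [10] expands matrices by multiplying with powers of this inverse. We use the same algebra. The additional observation is that using both signs of the exponent halves the order of the derivatives.

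Index-preserving perturbations of time-varying index-one DAEs are studied in [1]. We know of no earlier closure hierarchy for time-varying pairs. Our examples let a small, fast rotation produce an effect of order one, an idea familiar from Nash's spirals [9]. The half-integer obstruction rests on Young's inequality [13].

Section 2 fixes the setting. Section 3 introduces the arrays and derives two obstructions from them. Section 4 constructs perturbations that match these obstructions, and Section 5 combines both sides into the main theorems. Section 6 contains two further examples. Constant perturbations are treated in the appendix.

## 2 Conventions for this paper

The interval $\mathcal I$ is compact and has positive length. All coefficients and transformations are of class $\mathcal C^\infty$. Our subject is therefore which derivatives enter a test or a norm, and we make no claims about rough coefficients.

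For $s=n+\alpha$, with an integer $n\ge0$ and $0\le\alpha<1$, we write $\|\cdot\|_s$ for the $\mathcal C^n$ norm, augmented for $\alpha>0$ by the $\alpha$-Hölder seminorm of the $n$-th derivative. A *$\mathcal C^s$-limit* of pairs refers to convergence of both $E$ and $F$ in this norm.

Two pairs are *equivalent* if
$$\tilde E=LEK,\qquad \tilde F=LFK+LEK' \tag{2.1}$$
with pointwise nonsingular $L,K$. Regularity is meant as in [6], where pairs with nonsingular $E$ have index zero. The derivative array $\mathcal E_{[k]}$ is the coefficient matrix of $(x',\dots,x^{(k+1)})$ in the DAE and its first $k$ derivatives. We need two known facts.

**(R1)** [6, Section 8.1]. If $\mathcal E_{[0]},\dots,\mathcal E_{[\nu]}$ have constant rank and, for all $t$, every vector in $\ker\mathcal E_{[\nu]}(t)$ has vanishing first block component, then the pair is regular.

**(R2)** [7]. A pair is regular if and only if it is equivalent to $\{\operatorname{diag}(I_d,N),\operatorname{diag}(\Omega,I)\}$ with a constant nilpotent $N$. This matrix has nilpotency index $\mu$ and $m-r$ Jordan blocks, $\theta_i$ of which have order at least $i+2$.

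The constructions behind (R2) preserve the class $\mathcal C^\infty$. By means of a fundamental matrix one achieves $\Omega=0$.

The orders $\lambda_1\ge\lambda_2\ge\cdots$ of the Jordan blocks form a partition $\lambda$, which we call the *type* of the pair. Its size is $|\lambda|=m-d$. Put
$$c_j(\lambda)=\sum_i\min(\lambda_i,j)=\dim\ker N^j,\qquad j\ge0 .$$
Then
$$r_i=m-c_{i+1}(\lambda),\qquad c_j(\lambda)-c_{j-1}(\lambda)=\#\{i:\lambda_i\ge j\}. \tag{2.2}$$
The values belonging to a second type $\hat\lambda$, with the same $m$, carry a hat.

## 3 Arrays of differentiated and integrated equations

### 3.1 Preliminaries

We use the standard associative algebra of formal series $X=\sum_{i\le i_0}X_i\partial^i$ with matrix functions $X_i$. Products are formed by the rule
$$\partial^iM=\sum_{l\ge0}\binom il M^{(l)}\partial^{i-l},\qquad i\in\mathbb Z .$$
A series is *proper* if it contains no positive power of $\partial$. A proper square series with pointwise nonsingular $X_0$ has a proper inverse and is called a *unit*. If $U$ is a unit, so is $\partial^iU\partial^{-i}$. We write $X\approx Y$ if $Y=UXV$ with units $U,V$.

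For proper $X$, define matrix functions $X_{ij}$ by
$$\partial^iX=\sum_{j\le i}X_{ij}\partial^j,\qquad X_{ij}=0\ \text{ for } j>i .$$
A *window* $W$ is a finite set of consecutive integers, and $X_W=(X_{ij})_{i,j\in W}$ is the associated array. It is lower block triangular with diagonal blocks $X_0$. From $\partial^iXY=\sum_lX_{il}\partial^lY$ we obtain
$$(XY)_W=X_WY_W .$$
Hence $\dim\ker X_W(t)$ is invariant under $\approx$.

To a pair $\{E,F\}$ we assign the proper series $A=E+F\partial^{-1}$. Its blocks are $A_{ii}=E$ and
$$A_{ij}=\binom i{i-j}E^{(i-j)}+\binom i{i-j-1}F^{(i-j-1)},\qquad j<i. \tag{3.1}$$
In particular $A_{[0,k]}=\mathcal E_{[k]}$, and $A_{[-1,k-1]}$ is the once integrated array $\mathcal D_{[k]}$ of [6].

Relation (2.1) means $\tilde E\partial+\tilde F=L(E\partial+F)K$, that is, $\tilde A=LA\,(\partial K\partial^{-1})$. Equivalent pairs therefore satisfy $\tilde A\approx A$.

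### 3.2 Regularity by means of arbitrary windows

**Theorem 3.1.** *Let $\nu\ge0$. For $j=0,\dots,\nu+1$ let $W_j$ be any window of length $j$. The following assertions are equivalent.*

1. *The pair $\{E,F\}$ is regular with index at most $\nu$.*
2. *The nullities of $A_{W_0},\dots,A_{W_{\nu+1}}$ are constant on $\mathcal I$, and the last two agree.*
3. *$A\approx\operatorname{diag}(I,\partial^{-\lambda_1},\partial^{-\lambda_2},\dots)$ for a partition $\lambda$ with parts at most $\nu$.*

*In this case $\lambda$ is the type of the pair, and for every window $W$,*
$$\dim\ker A_W(t)=c_{|W|}(\lambda),\qquad t\in\mathcal I. \tag{3.2}$$

*Proof.* (1)⇒(2): By (R2), $A\approx\operatorname{diag}(I,N+\partial^{-1})$. In a window of length $j$, the kernel of the array of $N+\partial^{-1}$ is given by
$$Ny_1=0,\qquad y_{i-1}=-Ny_i,\quad i=2,\dots,j.$$
It is parametrized by $y_j\in\ker N^j$. This proves (3.2) for the type of the pair, and (2) follows.

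(2)⇒(3): We show for $j=0,\dots,\nu$ that
$$A\approx\operatorname{diag}(\partial^{-e_1},\dots,\partial^{-e_l},B\partial^{-j}),\qquad 0\le e_i<j, \tag{3.3}$$
with a proper square series $B$, possibly of size zero. For $j=0$ take $l=0$ and $B=A$.

Assume (3.3), and let $\beta$ be the size of $B$. In a window of length $j$ the array of $B\partial^{-j}$ vanishes. In a window of length $j+1$ its only possibly nonzero block is $B_0$, in the lower left corner. The corresponding arrays of $A$ thus have the nullities
$$\textstyle\sum_ie_i+j\beta\qquad\text{and}\qquad\sum_ie_i+j\beta+\dim\ker B_0(t).$$
So $B_0$ has constant rank. Smooth bases transform it into $\operatorname{diag}(I,0)$, and block elimination yields units with $UBV=\operatorname{diag}(I,\tilde B\partial^{-1})$ and $\tilde B$ proper. Since $UBV\partial^{-j}=U(B\partial^{-j})(\partial^jV\partial^{-j})$, we obtain (3.3) for $j+1$.

For $j=\nu$ the two nullities agree. Then $B$ is a unit, and (3) follows.

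(3)⇒(1): The diagonal form gives (3.2). In particular, all $\mathcal E_{[k]}$ have constant rank. The space $\ker A_{[0,\nu]}$ contains $\{0\}\times\ker A_{[1,\nu]}$, and the two coincide because $c_{\nu+1}(\lambda)=c_\nu(\lambda)$. By (R1) the pair is regular. By the first step its type has the same numbers $c_j$ as $\lambda$, and so equals $\lambda$. ∎

The benefit comes from the *balanced window* $[-n-1,n]$ of length $2n+2$. In a row $i\ge0$, the binomial coefficients in (3.1) remove all derivatives of order greater than $i$. In a row $i<0$ one has $i-j\le n$. Hence **$A_{[-n-1,n]}$ contains only derivatives of order at most $n$.** For instance,
$$A_{[-2,1]}=\begin{bmatrix}E&0&0&0\\F-E'&E&0&0\\0&F&E&0\\0&F'&F+E'&E\end{bmatrix}$$
replaces $\mathcal E_{[3]}$, which contains $E'''$.

**Corollary 3.2.**

1. *Regularity with index $\mu$ and all characteristic values can be tested by arrays that contain only derivatives of order at most $\lfloor\mu/2\rfloor$.*
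2. *If $\{E,F\}$ is regular, then all regular pairs in some $\mathcal C^n$-neighborhood satisfy $\hat r_i\ge r_i$ for $i=0,\dots,2n+1$.*

*Proof.* For $n=\lfloor\mu/2\rfloor$ the balanced window contains windows of all lengths up to $\mu+1$. This gives (1). For (2), apply the lower semicontinuity of the rank at a fixed $t$ to the subwindows of $[-n-1,n]$, and use (3.2) and (2.2). ∎

### 3.3 An obstruction of half-integer order

Half a derivative more controls a part of the next rank.

**Proposition 3.3.** *Let $p=2n+2$ and $s>n+\frac12$. Suppose that a regular pair of type $\lambda$ is a $\mathcal C^s$-limit of regular pairs of type $\hat\lambda$, and that $c_p(\hat\lambda)=c_p(\lambda)$. If $\hat\lambda$ has no part equal to $p$, then neither has $\lambda$.*

*Proof.* **Step 1: a matrix function that detects the parts $p$.** For a regular pair and a window of length $j$, let $H_j(t)\subseteq\mathbb R^m$ be the space of first block components of the kernel vectors of the array.

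This space does not depend on the position of the window. Indeed, this is clear for a constant pair, and passing from $A$ to $UAV$ multiplies the space by $V_0^{-1}$ in every position.

The kernel vectors with first component zero form the kernel for a window of length $j-1$. Therefore $\dim H_j=c_j-c_{j-1}$. Deleting the last component of a kernel vector shows $H_{j+1}\subseteq H_j\subseteq\ker E$. By (2.2), the type has no part $p$ exactly if $H_p\subseteq H_{p+1}$.

Now let $W=[-n-1,n]$ and $\mathcal A=A_W$. Let $\mathcal Q$ and $\mathcal P$ be the orthoprojectors onto $\ker\mathcal A$ and $\ker\mathcal A^*$. Let $\mathcal G$ be the block matrix of the size of $\mathcal A$ whose first block column is $G=(A_{i,-n-2})_{i\in W}$ and whose other blocks vanish.

The window $[-n-2,n]$ shows that a vector $\xi\in\ker E$ lies in $H_{p+1}$ exactly if $G\xi\in\operatorname{im}\mathcal A$. Consequently,
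$$\text{the type has no part }p\iff\Phi:=\mathcal P\mathcal G\mathcal Q\equiv0. \tag{3.4}$$
By (3.1), the blocks of $G$ with $i\ge0$ vanish. The only derivative of order greater than $n$ in $G$ is the term $(-1)^{n+1}E^{(n+1)}$ in row $i=-1$.

**Step 2: passage to the limit.** We mark the approximating pairs by an index $\ell$ and choose $\alpha\in(\frac12,1)$ with $n+\alpha\le s$. Then $\mathcal A_\ell\to\mathcal A$ in $\mathcal C^\alpha$, and all these matrices have the same nullity $c_p$.

The nonzero eigenvalues of $\mathcal A^*\mathcal A$ exceed some $2\rho>0$ on $\mathcal I$. For large $\ell$, the matrix $\mathcal A_\ell^*\mathcal A_\ell$ has exactly $c_p$ eigenvalues in $|z|\le\rho$, and these must all be zero. Hence
$$\mathcal Q_\ell=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}(zI-\mathcal A_\ell^*\mathcal A_\ell)^{-1}\,dz\ \longrightarrow\ \mathcal Q$$
in the Banach algebra $\mathcal C^\alpha$. In the same way $\mathcal P_\ell\to\mathcal P$.

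Thus every entry of $\Phi_\ell$ is a sum of uniformly convergent terms and of terms $f_\ell g_\ell'$, where $f_\ell$ and $g_\ell$ converge in $\mathcal C^\alpha$. Here $g_\ell$ is an entry of $E_\ell^{(n)}$. For $\alpha>\frac12$, Young's inequality [13] gives
$$\Big|\int_{t_1}^{t_2}fg'\,dt\Big|\le C(\alpha,\mathcal I)\,\|f\|_\alpha\|g\|_\alpha .$$
It follows that $\int_{t_1}^{t_2}\Phi_\ell\to\int_{t_1}^{t_2}\Phi$ on every subinterval. All $\Phi_\ell$ vanish by (3.4). So $\Phi$ vanishes too, and (3.4) finishes the proof. ∎

## 4 Perturbations that lengthen Jordan blocks

### 4.1 General features

Let $(d;\lambda)$ denote the class of regular pairs with degree of freedom $d$ and type $\lambda$. We write
$$(d;\lambda)\to_s(\hat d;\hat\lambda)$$
if some pair of the first class is a $\mathcal C^s$-limit of pairs of the second.

By (R2), any two pairs of one class are equivalent. A fixed transformation (2.1) is continuous in $\|\cdot\|_s$ and preserves all classes. Therefore *every* pair of the first class is then such a limit, and $\to_s$ is transitive. By taking direct sums, one may add the same parts and the same number of degrees of freedom on both sides.

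The following fact about pencils is known [11]. A short proof over the reals is given in the appendix.

**Lemma 4.1.** *If $d+|\lambda|=\hat d+|\hat\lambda|$ and $c_j(\hat\lambda)\le c_j(\lambda)$ for all $j$, then $(d;\lambda)\to_s(\hat d;\hat\lambda)$ for every $s$.*

We compute types by formal elimination. Suppose that, after reordering,
$$E\partial+F=\begin{bmatrix}I\partial+M&L_{12}\\L_{21}&L_{22}\end{bmatrix}$$
with a matrix function $M$. Since $I+M\partial^{-1}$ is a unit,
$$A\approx\operatorname{diag}(I,T\partial^{-1}),\qquad T=L_{22}-L_{21}(I\partial+M)^{-1}L_{12}. \tag{4.1}$$
A diagonal form of $T\partial^{-1}$ then yields both regularity and the type, by Theorem 3.1.

For example, consider the *chain*
$$x_{i+1}'=x_i,\quad i=1,\dots,p-1,\qquad 0=x_p .$$
Elimination gives $x_i=\partial^{1-i}x_1$ and $T\partial^{-1}=\partial^{-p}$. So the chain has type $(p)$.

### 4.2 One block and a rotating coupling

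**Lemma 4.2.** *For $p\ge2$ and $0\le s<(p-1)/2$ one has $(2;p)\to_s(1;p+1)$.*

*Proof.* For $\omega\ge1$ put
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad b(t)=\begin{bmatrix}\cos\omega t\\-\sin\omega t\end{bmatrix},\qquad g=-(J^{p-1}+J^p)b,\qquad \varepsilon=\omega^{(1-p)/2}.$$
Then $b'=-\omega Jb$. Since $b^*J^lb=\cos(l\pi/2)$, the products $\gamma_l=g^*J^lb$ are constants equal to $\pm1$, and $\gamma_{p-1}=\gamma_p=-1$.

For scalar $x_1,\dots,x_p$ and $w\in\mathbb R^2$, consider
$$\begin{aligned}x_{i+1}'&=x_i,\qquad i=1,\dots,p-1,\\ w'&=\varepsilon\,b\,x_1',\\ 0&=x_p+\varepsilon\,g^*w-\sum_{l=0}^{p-2}\gamma_l\,\omega^{l+1-p}x_{l+1}.\end{aligned}$$
The coefficients $\varepsilon b$ and $\varepsilon g$ have $\mathcal C^s$ norm $O(\omega^{s-(p-1)/2})$. Those in the sum are constants of size $O(\omega^{-1})$. As $\omega\to\infty$, the pair therefore tends to the chain together with $w'=0$, which belongs to $(2;p)$.

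We eliminate all unknowns except $x_1$. From
$$\partial^{-1}b\,\partial=\sum_{l\ge0}(-1)^lb^{(l)}\partial^{-l}=\sum_{l\ge0}\omega^lJ^lb\,\partial^{-l}$$
we get $\varepsilon g^*w=\sum_{l\ge0}\gamma_l\,\omega^{l+1-p}\partial^{-l}x_1$. The terms with $l\le p-2$ cancel against the sum in the constraint. The term with $l=p-1$ cancels against $x_p=\partial^{1-p}x_1$. What remains is
$$T=-\omega\,\partial^{-p}+\text{lower powers of }\partial .$$
Hence $T\partial^{-1}\approx\partial^{-p-1}$, and the perturbed pair is regular on all of $\mathcal I$ with type $(p+1)$. ∎

### 4.3 Two blocks of equal even order

The effect used above is quadratic in the perturbation. If a second block of the same even order is present, there is also a linear effect, which gains half a derivative.

Let $p=2n+2$. Let $x_1,\dots,x_p$ be vectors of one common dimension and let $w$ be scalar. For a square matrix function $R$ and a vector function $h$ of that dimension, put $Q_i=(-1)^{n+1-i}\binom{n+1}iR$ and consider
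$$\begin{aligned}x_{i+1}'&=x_i,&&i=1,\dots,n,\\ x_{n+2}'&=x_{n+1}+Q_0x_1'+hw,\\ x_{n+2+i}'&=x_{n+1+i}+Q_ix_i,&&i=1,\dots,n,\\ w'&=h^*x_{n+1},\\ 0&=x_p+Q_{n+1}x_{n+1}.\end{aligned}\tag{4.2}$$
No derivative of $R$ occurs among the coefficients.

With $v=x_{n+1}=\partial^{-n}x_1$ we have
$$x_1'=\partial^{n+1}v,\qquad x_i=\partial^{n+1-i}v\ \ (i\le n+1),\qquad w=\partial^{-1}h^*v.$$
The right-hand side of the constraint becomes
$$\partial^{-n-1}\Big(I+h\partial^{-1}h^*+\sum_{i=0}^{n+1}\partial^iQ_i\partial^{n+1-i}\Big)v .$$
The sum is the $(n+1)$-fold commutator of $\partial$ with $R$, so it equals $R^{(n+1)}$. Therefore
$$T\partial^{-1}=\partial^{-n-1}\big(I+R^{(n+1)}+h\partial^{-1}h^*\big)\partial^{-n-1}. \tag{4.3}$$

**Lemma 4.3.** *For $p=2n+2$ and $0\le s<p/2$ one has $(1;p,p)\to_s(0;p+1,p)$.*

*Proof.* Take $x_i\in\mathbb R^2$, and $b,J$ as before. The entries of $I-2bb^*$ are $\pm\cos2\omega t$ and $\sin2\omega t$. Let $R$ be the trigonometric $(n+1)$-fold antiderivative of this matrix, and let $h=\omega^{-n-1}b$. Then
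$$\|R\|_s+\|h\|_s=O(\omega^{s-n-1}).$$
So (4.2) tends to the system with $R=0$ and $h=0$, which belongs to $(1;p,p)$.

With the orthogonal matrix $U=[\,Jb\ \ b\,]$, the middle factor in (4.3) is
$$2(I-bb^*)+\omega^{-p}\,b\,\partial^{-1}b^*=U\operatorname{diag}(2,\ \omega^{-p}\partial^{-1})\,U^* .$$
Since $\partial^{-n-1}U\partial^{n+1}$ and $\partial^{n+1}U^*\partial^{-n-1}$ are units, $T\partial^{-1}\approx\operatorname{diag}(\partial^{-p},\partial^{-p-1})$. ∎

## 5 Main theorems concerning limits of regular DAEs

We write $\lambda\wedge p$ for the partition with parts $\min(\lambda_i,p)$.

### 5.1 The closure hierarchy

**Theorem 5.1 (Closure Theorem).** *Let $\{E,F\}$ be regular of size $m$, and let $\hat\lambda$ be a partition with $\hat d=m-|\hat\lambda|\ge1$. Let $n\ge0$ be an integer and $n\le s<n+\frac12$. Then $\{E,F\}$ is a $\mathcal C^s$-limit of regular pairs of type $\hat\lambda$ if and only if*
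$$\hat r_i\ge r_i,\qquad i=0,\dots,2n+1. \tag{5.1}$$

*Proof.* Necessity is Corollary 3.2(2). For sufficiency, let $\lambda$ be the type of $\{E,F\}$. We prove, for every $p\ge2$ and $\hat d\ge1$,
$$c_j(\hat\lambda)\le c_j(\lambda)\ \text{ for } j\le p\quad\Longrightarrow\quad(d;\lambda)\to_s(\hat d;\hat\lambda)\ \text{ for } s<\tfrac{p-1}2. \tag{5.2}$$
By (2.2), the case $p=2n+2$ is the assertion.

For all $j$ we have
$$c_j(\hat\lambda\wedge p)=c_{\min(j,p)}(\hat\lambda)\le c_{\min(j,p)}(\lambda)\le c_j(\lambda).$$
So Lemma 4.1 leads from $\lambda$ to $\hat\lambda\wedge p$.

From there we reach $\hat\lambda$ by repeatedly increasing a part of size at least $p$ by one. Each step lowers the degree of freedom by one, and the final value is $\hat d\ge1$. Before each step, at least two degrees of freedom are thus available, and Lemma 4.2 applies. Transitivity gives (5.2). ∎

This answers the question from the introduction.

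**Corollary 5.2.** *Let $\{E,F\}$ be regular with $d\ge2$ and $a=m-d$ constraints.*

1. *If $a\le2n+1$, all regular pairs in some $\mathcal C^n$-neighborhood have $\hat d\ge d$.*
2. *If $a\ge2n+2$, every $\mathcal C^n$-neighborhood contains regular pairs with index $m-1$ and $\hat d=1$.*

*Proof.* Put $p=2n+2$. In case (1), Corollary 3.2(2) gives $c_p(\hat\lambda)\le c_p(\lambda)\le a<p$. So all parts of $\hat\lambda$ are smaller than $p$, and $|\hat\lambda|=c_p(\hat\lambda)\le a$.

In case (2), $c_j(\lambda)\ge j$ for $j\le p$. So Theorem 5.1 applies to $\hat\lambda=(m-1)$. ∎

The alternative does not depend on the index of the given pair. In particular, the second case occurs for DAEs with index one.

### 5.2 The critical exponent of each characteristic value

**Theorem 5.3.** *Let $\{E,F\}$ be regular and $k\ge1$. Let $\hat\lambda$ be a type with $\hat d\ge1$ and*
$$\hat r=r,\qquad\hat\theta_i=\theta_i\ \text{ for } i<k,\qquad\hat\theta_k>\theta_k .$$
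*Put*
$$s_*=\begin{cases}(k+1)/2&\text{if $k$ is odd and }\hat\theta_k<\theta_{k-1},\\ k/2&\text{otherwise.}\end{cases}$$
*Then $\{E,F\}$ is a $\mathcal C^s$-limit of regular pairs of type $\hat\lambda$ for every $0\le s<s_*$ and for no $s>s_*$. If $s_*$ is an integer, it is not such a limit for $s=s_*$ either.*

*Proof.* Let $\lambda$ be the type of $\{E,F\}$ and $p=k+1$. By (2.2), $c_j(\hat\lambda)=c_j(\lambda)$ for $j\le p$. So (5.2) provides the approximation for $s<k/2$. Since $\hat r_{k+1}<r_{k+1}$, Corollary 3.2(2) excludes it for $s\ge\lceil k/2\rceil$. This settles even $k$.

Now let $k=2n+1$, so that $p=2n+2$. The two types have the same parts below $p$, and each has $\theta_{k-1}$ parts of size at least $p$. The number of parts equal to $p$ is $\theta_{k-1}-\hat\theta_k$ for $\hat\lambda$. For $\lambda$ it is the larger number $\theta_{k-1}-\theta_k$.

If $\hat\theta_k=\theta_{k-1}$, then $\lambda$ has a part $p$ and $\hat\lambda$ has none. Proposition 3.3 excludes every $s>k/2$.

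If $\hat\theta_k<\theta_{k-1}$, let $s<p/2$. We proceed in three stages.

- Lemma 4.1 leads from $\lambda$ to $\lambda\wedge(p+1)$.
- Applying Lemma 4.3 $\hat\theta_k-\theta_k$ times leads to $\hat\lambda\wedge(p+1)$. Two parts $p$ are available each time, because at least one is left at the end.
- Lemma 4.2, applied only to parts of size at least $p+1$, leads to $\hat\lambda$. For such parts it covers all $s<p/2$.

In the last two stages each step lowers the degree of freedom by one, down to $\hat d\ge1$. So the degrees of freedom required by the lemmas are available. ∎

**Remark 5.4.** Take $k=\mu-1\ge1$ and $d\ge2$. The critical exponent for raising the index while $r,\theta_0,\dots,\theta_{\mu-2}$ are kept is $\mu/2$ if $\mu$ is even and $\theta_{\mu-2}\ge2$. Otherwise it is $(\mu-1)/2$. For index two it thus equals $\frac12$ with one hidden constraint and $1$ with several.

## 6 Two examples on the limits of the results

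**Example 6.1 (The order $\lfloor\mu/2\rfloor$ cannot be lowered).** Fix $t_0\in\mathcal I$. Take (4.2) with scalar $x_i$ and $h=1$, first with $R=0$ and then with
$$R(t)=-\frac{(t-t_0)^{n+1}}{(n+1)!}.$$
The middle factor in (4.3) is $1+\partial^{-1}$ in the first case and $\partial^{-1}$ in the second. Both pairs are regular on $\mathcal I$, with indices $2n+2$ and $2n+3$. Their derivatives at $t_0$ agree up to order $n$. Hence, for no $\mu\ge2$ can index $\mu$ be recognized at a point from derivatives of order less than $\lfloor\mu/2\rfloor$, even if regularity is known beforehand.

**Example 6.2 (The assumption $\hat d\ge1$ is needed).** The system
$$y_1'=0,\qquad y_2'+u=0,\qquad y_2=0$$
belongs to $(1;2)$. The type $\hat\lambda=(3)$ has $\hat d=0$ and satisfies (5.1) for $n=0$. We show that the system is nevertheless not a uniform limit of pairs of this type.

Suppose it is. The leading coefficients of the approximating pairs have rank two. After multiplication from the left by matrix functions tending uniformly to $I$, these systems read
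$$y'+\beta u'+My+bu=0,\qquad g^*y+fu=0,\qquad g=(\gamma,1)^*,$$
where $\beta,M,\gamma,f\to0$ and $b\to(0,1)^*$ uniformly. Substitute $z=y+\beta u$ and put $\tilde b=b-M\beta-\beta'$. Then (4.1) gives
$$\begin{aligned}T&=f-g^*\beta-g^*(I\partial+M)^{-1}\tilde b\\&=(f-g^*\beta)-\partial^{-1}g^*\tilde b-\partial^{-2}(g'-M^*g)^*\tilde b+\cdots .\end{aligned}$$
By (3.2), type $(3)$ requires that the first two coefficients vanish and that the third has no zero.

Hence $g'-M^*g$ and $g$ are linearly independent everywhere. Their determinant has the form $\gamma'-\eta$ with $\eta\to0$ uniformly, and it has constant sign. It follows that
$$\int_{\mathcal I}|\gamma'|\le\Big|\int_{\mathcal I}(\gamma'-\eta)\Big|+\int_{\mathcal I}|\eta|\ \longrightarrow\ 0 .$$
Integration by parts now yields $\int_{\mathcal I}g^*\beta'\to0$. But $g^*\tilde b=0$ means $g^*\beta'=g^*(b-M\beta)$, which tends uniformly to $1$. This is a contradiction.

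## 7 Conclusions

Regular time-varying DAEs and regular pencils share their classification, but their closure hierarchies differ. Each derivative in the norm controls two more of the ranks $r_i$. For positive $\hat d$, nothing else restricts which characteristic values occur nearby. Since these values are common to all the equivalent concepts in [6], the lower bounds apply to each of them.

Two parts of the hierarchy are not settled here. One is the case $\hat d=0$. The other is the complete relation for $n+\frac12\le s<n+1$, including the half-integer endpoint in Theorem 5.3.

## 8 Appendix: Constant perturbations

*Proof of Lemma 4.1.* We use the chains from Section 4.1, with the conventions $x_0=x_1'$ and $y_0=y_1'$. Parts equal to zero are omitted, and $\varepsilon\neq0$ is a small constant.

*Shortening a part.* In a chain of length $p$, replace the constraint by $x_p+\varepsilon x_{p-1}=0$. Then
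$$T\partial^{-1}=\varepsilon\partial^{1-p}+\partial^{-p}\approx\partial^{1-p}.$$
So $(0;p)\to_s(1;p-1)$ for all $s$.

*Moving a unit to a part that is at least as large.* Take chains $x$ and $y$ of lengths $p\ge l\ge1$, with the constraints $x_p+\varepsilon y_{l-1}=0$ and $y_l=0$. Elimination with the upper right entry as pivot gives
$$T\partial^{-1}=\begin{bmatrix}\partial^{-p}&\varepsilon\partial^{1-l}\\0&\partial^{-l}\end{bmatrix}\approx\operatorname{diag}(\partial^{-p-1},\partial^{1-l}).$$
So $(0;p,l)\to_s(0;p+1,l-1)$ for all $s$.

Now let $c_j(\hat\lambda)\le c_j(\lambda)$ for all $j$. Then $|\hat\lambda|\le|\lambda|$. Form $\lambda^\sharp$ by adding $|\lambda|-|\hat\lambda|$ to the largest part $\hat\lambda_1$, which is read as $0$ if $\hat\lambda$ is empty.

For $j\le\hat\lambda_1$ we have $c_j(\lambda^\sharp)=c_j(\hat\lambda)\le c_j(\lambda)$. For larger $j$, the number $c_j(\lambda^\sharp)$ grows by at most one per step and never exceeds $|\lambda|$. The number $c_j(\lambda)$ grows by at least one per step until it reaches $|\lambda|$. Hence $c_j(\lambda^\sharp)\le c_j(\lambda)$ for all $j$.

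The $c_j$ are the partial sums of the conjugate partitions, so $\lambda^\sharp$ dominates $\lambda$. The dominance order on partitions of equal size is generated by moves of the second kind [8, Section I.1]. These moves therefore lead from $\lambda$ to $\lambda^\sharp$, and shortening the largest part then leads to $\hat\lambda$. ∎
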